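\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Estimating the Norms of the Inverses of Random Toeplitz Matrices
under Uniform and Other Regular Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the inverse of a real $n\times n$ Toeplitz matrix whose $2n-1$
defining entries are independent and have regular densities. Regularity means
that every point lies in an interval of length $\sigma$ on which the density
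is at least a fixed fraction of its value at that point. Uniform, Gaussian and
all bounded unimodal densities are regular, and so are some nowhere continuous
ones. The densities may differ from one diagonal to another and need not be
centered. If the entries divided by $\sigma$ are polynomially bounded in $n$
with high probability, then with high probability the spectral, Frobenius and
nuclear norms of the inverse are at most $\sqrt n/\sigma$ times a power of
$\log n$. For the nuclear norm this is optimal up to the logarithmic factor.
Pan and Qian treated Gaussian entries and needed a hypothesis on two corner
entries of the inverse. We need no such hypothesis, and we deduce a polynomial
version of it.
\end{abstract}

\section{Introduction}\label{sintro}

The condition number $\kappa(A)=\|A\|\,\|A^{-1}\|$ is well understood for
matrices with $n^2$ independent entries. For Gaussian entries with variance
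$\sigma^2$ and arbitrary means, Sankar, Spielman and Teng \cite{SST06} proved
that $\|A^{-1}\|$ exceeds $y\sqrt n/\sigma$ with probability $O(1/y)$.
Tikhomirov \cite{T20} extended this to other continuous distributions,
including log-concave ones. These arguments use the independence of the rows,
which a Toeplitz matrix $T=(t_{i-j})$ lacks.

Pan and Qian \cite{PQ13} (see also \cite{PSZ15}) studied Gaussian Toeplitz
matrices by means of the Gohberg--Semencul formula. Let ${\bf p}$ and ${\bf q}$
be the first and the last columns of $T^{-1}$. Their estimate for
$\|T^{-1}\|$ has the order
\begin{equation}\label{eqpq}
\frac{n^2}{|p_1|}\cdot\frac{\|{\bf p}\|}{|p_n|}\cdot\frac{\|{\bf q}\|}{|q_1|},
\end{equation}
and they left it as a hypothesis that the last two factors are moderate. Their
tests, which used uniformly distributed entries, suggested that random Toeplitz
matrices are conditioned no worse than general ones. Manrique-Mir\'on
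\cite{M20} allowed more general distributions and reduced the problem to a
conjecture on a block of the inverse of a random circulant matrix. Banded and
rectangular models are treated in \cite{M26} and \cite{OK24}, and Sen and
Vir\'ag \cite{SV11} bounded the limiting spectral density of symmetric
Toeplitz matrices. A crude unconditional bound of order $n^2$ is not hard to
obtain (see Remark \ref{recrude}). We know of no published bound of order
$n^{1/2+o(1)}$ for the square nonsymmetric model.

We prove such a bound for a large class of distributions. Suppose that the
entries $t_k$ are real and independent, and that every $x\in\mathbb R$ lies in
an interval of length $\sigma$ on which the density of $t_k$ is at least $1/M$
times its value at $x$. Let $\|T^{-1}\|_*$ be the sum of the singular values of
$T^{-1}$. Theorem \ref{thmain} states that for all $B,y\ge1$,
\begin{equation}\label{eqintro}
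\Prob\Big\{\|T^{-1}\|_*\ge\frac{y\sqrt n}{\sigma}\Big\}\le
\frac{C\log^{12}(2nBy)}{\sqrt y}+\Prob\{\max_k|t_k|>B\sigma\},
\end{equation}
where $C$ depends only on $M$. In comparison with (\ref{eqpq}), the three
unknown factors disappear, the power $n^2$ drops to $\sqrt n$, the norm is a
larger one, and the entries need not be Gaussian or identically distributed.
For entries uniform on $[-1,1]$ it follows that $\kappa(T)\le n\log^{26}n$ with
probability tending to 1. Up to the logarithmic factor, this is the upper bound
suggested by the tests of \cite{PQ13}.

The power $\sqrt n$ in (\ref{eqintro}) cannot be lowered for the nuclear norm.
We do not claim this for the spectral norm. We obtain the decay $1/y$ in place
of $1/\sqrt y$ only for densities without abrupt drops, and we do not cover
discrete distributions.

The proof has three steps. First we remove polylogarithmically many dimensions
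and split $T$ into blocks, each attached to a short arc of frequencies. A block
can be perturbed by a complex matrix of rank one by moving only a random subset
of the entries, on which the distribution is smooth. This bounds the inverses
of the blocks. Next we move the entries along a random closed curve that
preserves their distribution, and we compare determinants to count how often
the smallest singular value of $T$ crosses a given level. The curve may fail to
move the entries that lie near an abrupt drop of their density. In the third
step we show that these entries rarely carry most of the gradient of the
smallest singular value.

Several ingredients come from earlier work. The small numerical rank of the
off-diagonal blocks of a Toeplitz matrix in the Fourier basis underlies
superfast solvers such as \cite{XXG12}, and our proof of it uses multipole
expansions \cite{GR87}. Estimating small eigenvalues by counting level
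crossings goes back to Wegner \cite{W81}. Our random curves adapt the Gaussian
rotations of Kane \cite{K11}. The random sampling step is of the kind
introduced by Rudelson \cite{R99}. Inequality (\ref{eqgrad}) is an
infinitesimal relative of Rump's theorem \cite{R03} that Toeplitz structure
does not increase the distance to singularity.

Section \ref{sdef} collects notation and tools. Sections \ref{sblock} and
\ref{sdet} contain estimates for a fixed Toeplitz matrix. Section \ref{sreg}
defines our class of densities. In Section \ref{smain} we prove the main
theorem and apply it to the condition number and to the corner entries. The
Appendix proves an elementary lemma on densities.

\section{Definitions and auxiliary results}\label{sdef}

We write $A^T$ and $A^H$ for the transpose and the Hermitian transpose, and
$s_1(A)\ge s_2(A)\ge\cdots$ for the singular values. The spectral, Frobenius
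and nuclear norms satisfy $\|A\|\le\|A\|_F\le\|A\|_*=\sum_js_j(A)$. Vector
norms are Euclidean. If $A_V$ is the compression of a square matrix $A$ to a
subspace $V$ of codimension $r$, then
\begin{equation}\label{eqinter}
s_{j+2r}(A)\le s_j(A_V)\le s_j(A),
\end{equation}
each inequality holding whenever its terms are defined. An integral without
limits denotes the average over $[0,2\pi)$.

For a square matrix $Y$ and $\eta>0$ put
$$\Phi_\eta(Y)=\log\det(Y^HY+\eta^2I),$$
$$R_\eta=(Y^HY+\eta^2I)^{-1/2},\qquad L_\eta=(YY^H+\eta^2I)^{-1/2}.$$

\begin{lemma}\label{lephi}
Let $Y$ and $X$ be $m\times m$ matrices, and omit the subscript $\eta$.

(a) $\Phi(Y+X)\le\Phi(Y)+2\re\tr(R^2Y^HX)+\|L^{1/2}XR^{1/2}\|_F^2$, and
$|\tr(R^2Y^HX)|\le\|X\|\tr R$.

(b) For a vector ${\bf v}$, the function $z\mapsto\Phi(Y+z{\bf v}{\bf v}^H)$
satisfies, at $z=0$,
$$|\partial_z\Phi|^2\le({\bf v}^HR{\bf v})({\bf v}^HL{\bf v}),\qquad
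\partial_z\partial_{\bar z}\Phi=\eta^2({\bf v}^HR^2{\bf v})({\bf v}^HL^2{\bf v}).$$

(c) With respect to the Frobenius norm, the first and the second real
differentials of $\Phi$ have norms at most $2\sqrt m/\eta$ and $2/\eta^2$.
\end{lemma}

\begin{proof}
Put
$$G=\begin{pmatrix}\eta I&Y\\-Y^H&\eta I\end{pmatrix},\qquad
\Lambda=\diag(L^{1/2},R^{1/2}),\qquad
Z=\Lambda\begin{pmatrix}0&X\\-X^H&0\end{pmatrix}\Lambda.$$
Then $\Phi(Y)=\log|\det G|$ and $\|G^{-1}\|\le1/\eta$, which gives (c). The
matrix $G$ is normal and $\Lambda=(G^HG)^{-1/4}$, so $U=\Lambda G\Lambda$ is
unitary. Apply $\log s\le(s^2-1)/2$ to the singular values of $U+Z$ and obtain
$$\Phi(Y+X)-\Phi(Y)=\log|\det(U+Z)|\le\re\tr(U^HZ)+\tfrac12\|Z\|_F^2.$$
The linear term must be the differential of $\Phi$, which is
$2\re\tr(R^2Y^HX)$. Since $\|RY^H\|\le1$, part (a) follows.

Differentiation of $\Phi(Y+zX)$ gives $\partial_z\Phi=\tr(R^2Y^HX)$ and
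$$\partial_z\partial_{\bar z}\Phi=\tr\big(R^2X^H(I-YR^2Y^H)X\big)
=\eta^2\tr(R^2X^HL^2X).$$
For (b), take $X={\bf v}{\bf v}^H$ and use $R^2Y^H=R^{1/2}(RY^H)L^{1/2}$.
\end{proof}

We use the following known facts.

{\em The matrix Hoeffding inequality} \cite[Theorem 1.3]{T12}. Let $X_k$ be
independent centered Hermitian $d\times d$ matrices with $X_k^2\preceq A_k$ for
fixed matrices $A_k$. Then
$\Prob\{\lambda_{\max}(\sum X_k)\ge\tau\}\le d\exp(-\tau^2/(8\|\sum A_k\|))$.

{\em Khintchine's inequality.} For independent symmetric real variables
$\xi_k$, we have $\E|\sum\xi_k|\ge\frac12\E(\sum\xi_k^2)^{1/2}$. By convexity
the right side is at least $\frac12(\sum(\E|\xi_k|)^2)^{1/2}$.

{\em Auerbach's lemma.} A finite-dimensional normed space has a basis of unit
vectors in which the coordinates of every vector are at most its norm in
modulus.

{\em Archimedes' theorem.} A coordinate of a uniform point on the sphere of
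radius $h$ about the origin of $\mathbb R^3$ is uniform on $[-h,h]$.

\section{Toeplitz matrices and their block diagonal parts}\label{sblock}

For ${\bf t}=(t_k)_{|k|<n}$, real or complex, let
$T({\bf t})=(t_{i-j})_{i,j=0}^{n-1}$. Let ${\bf e}_k$ be the coordinate
sequences, so that $\|T({\bf e}_k)\|=1$ for $|k|<n$. For a vector or a square
summable sequence ${\bf x}$ write
$\widehat x(\theta)=\sum_jx_je^{\ii j\theta}$. With
${\bf v}(\theta)=(e^{-\ii j\theta})_{j=0}^{n-1}$ we have
$\widehat x={\bf v}^H{\bf x}$ for ${\bf x}\in\mathbb C^n$, and
\begin{equation}\label{eqsymb}
T({\bf t})=\int\widehat t\,{\bf v}{\bf v}^H.
\end{equation}
This also holds for ${\bf t}\in\ell^2(\mathbb Z)$, whose entries with
$|k|\ge n$ affect neither side.

Let $J$ be the matrix that reverses the order of the coordinates. For real
${\bf t}$ the Hankel matrix $JT({\bf t})$ is real symmetric, and the moduli of
its eigenvalues are the singular values of $T({\bf t})$. Define
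${\bf w}({\bf x})=(w_k({\bf x}))_{|k|<n}$ by
$$w_k({\bf x})={\bf x}^TJT({\bf e}_k){\bf x}=\sum_{i+j=n-1-k}x_ix_j.$$
Parseval's identity gives
\begin{equation}\label{eqgrad}
\|{\bf w}({\bf x})\|^2=\int|\widehat x|^4\ge\|{\bf x}\|^4.
\end{equation}

In this section and the next one, fix a number $N\ge\max\{10,2n\}$ and an even
integer $K$ with $2\le K\le N$. Write $\ell=\log N$ and
$I_a=[2\pi(a-1)/K,2\pi a/K)$ for $a=1,\dots,K$. In both sections $C$ denotes
absolute constants.

\begin{theorem}\label{thsplit}
There are mutually orthogonal subspaces $V_1,\dots,V_K$ of $\mathbb C^n$, with
orthogonal projections $P_a$, that have the following properties.

(a) Their sum $V$ has codimension $r$, where $1\le r\le CK\ell^2$.

(b) $\|P_a{\bf v}(\theta)\|\le N^{-20}$ for $\theta\notin I_a$.

(c) Every $V_a$ is invariant under the map ${\bf x}\mapsto J\bar{\bf x}$.
\end{theorem}

\begin{proof}
View $I_a$ as an arc of the unit circle. Consider the $n$th roots of unity in
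it whose angular distance from both ends is at least $1/n$. Group them by the
nearer end and by the range $[d,1.25d)$, $d=1.25^j/n$, that contains their
distance from that end. There are $O(\ell)$ groups. For a group $Q$, let $z_Q$
be the point of the arc at angular distance $d$ from that end. Then
$|\omega-z_Q|\le|z-z_Q|/2$ for all $\omega\in Q$ and all $z$ on the circle
outside the arc.

Choose an integer $h=O(\ell)$ with $2^{-h}\sqrt n\le N^{-20}$. Let $V_a$
consist of the vectors ${\bf x}$ whose polynomial $X(z)=\sum x_jz^j$ vanishes
at all $n$th roots of unity outside these groups and satisfies
$$\sum_{\omega\in Q}X(\omega)\omega^j=0\qquad
\hbox{for every group $Q$ and }-h<j\le h.$$
Different arcs use disjoint sets of roots, so the subspaces are orthogonal. At
most two roots per arc are unused, and the root 1 is always unused. This gives
(a). The map in (c) replaces $X(\omega)$ by $\overline{\omega X(\omega)}$,
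which preserves the above conditions.

The Lagrange polynomials $l_\omega(z)=\omega(z^n-1)/(n(z-\omega))$ satisfy
$\sum_\omega|l_\omega(z)|^2=1$ for $|z|=1$. In
$X(z)=\sum X(\omega)l_\omega(z)$ substitute
$$\frac1{z-\omega}=\sum_{j=0}^{h-1}\frac{(\omega-z_Q)^j}{(z-z_Q)^{j+1}}
+\Big(\frac{\omega-z_Q}{z-z_Q}\Big)^h\frac1{z-\omega}.$$
For ${\bf x}\in V_a$ only the last term contributes. Hence, on the circle
outside the arc,
$|X(z)|\le2^{-h}(\sum|X(\omega)|^2)^{1/2}=2^{-h}\sqrt n\,\|{\bf x}\|$.
This is (b).
\end{proof}

Define the {\em block diagonal part} $D({\bf t})=\sum_aP_aT({\bf t})P_a$ as an
operator on $V$. (If $V=\{0\}$, determinants on $V$ equal 1 and traces equal
0.) Let ${\bf x}\in V_a$ and ${\bf x}'\in V_b$ be unit vectors, $a\ne b$. At
every $\theta$ one of $|\widehat x|$, $|\widehat{x'}|$ is at most $N^{-20}$. So
(\ref{eqsymb}) gives $\|P_aT({\bf t})P_b\|\le2N^{-20}\|{\bf t}\|$, and
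therefore
\begin{equation}\label{eqclose}
\|T({\bf t})_V-D({\bf t})\|\le N^{-10}\qquad\hbox{if }\max_k|t_k|\le N.
\end{equation}

From now on $R_\eta$ and $L_\eta$ refer to $Y=D({\bf t})$. Both are block
diagonal. Write ${\bf v}_a=P_a{\bf v}$. The conjugation
${\bf x}\mapsto J\bar{\bf x}$ commutes with every $P_a$, transforms $T$ into
$T^H$, and multiplies ${\bf v}(\theta)$ by a scalar of modulus 1. Hence
\begin{equation}\label{eqsym}
{\bf v}_a^HL_\eta^j{\bf v}_a={\bf v}_a^HR_\eta^j{\bf v}_a,\qquad j=1,2.
\end{equation}
Put $\eta_0=N^{-2}$ and define the {\em weight} of ${\bf t}$ by
$$c(\theta)=c_{\bf t}(\theta)=\sum_a{\bf v}_a(\theta)^HR_{\eta_0}{\bf v}_a(\theta).$$
Since $R_\eta$ decreases as $\eta$ grows and $\int{\bf v}{\bf v}^H=I$, we have
\begin{equation}\label{eqc}
\sum_a{\bf v}_a^HR_\eta{\bf v}_a\le c\quad\hbox{and}\quad
\tr R_\eta\le\int c\qquad\hbox{for }\eta\ge\eta_0.
\end{equation}

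\section{Bounds for a Toeplitz matrix in terms of its weight}\label{sdet}

In this section ${\bf t}$ is a fixed real vector with $\max|t_k|\le N-1$. We
write $T=T({\bf t})$, $D=D({\bf t})$ and $c=c_{\bf t}$.

\begin{theorem}\label{thdet}
Let $N^{-2}\le\epsilon\le1$.

(a) If $s_n(T)\ge\epsilon$, then $\|T^{-1}\|_*\le r/\epsilon+3\int c$.

(b) We have
$$\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\log|\det(T-\lambda J)|\,d\lambda
\ge\frac12\Phi_\epsilon(D)-C\Big(r\ell+\epsilon\int c\Big).$$

(c) Let ${\bf d}$ have independent centered complex coordinates with
$|d_k|\le\delta\le1$, and let $|\lambda|\le\epsilon$. Then
$$\E\log|\det(T({\bf t}+{\bf d})-\lambda J)|\le
\frac12\Phi_\epsilon(D)+C\Big(r\ell+\epsilon\int c+\delta^2\int c^2\Big).$$
\end{theorem}

\begin{proof}
Write $R=R_\epsilon$ and $L=L_\epsilon$. By (\ref{eqinter}) and
(\ref{eqclose}),
\begin{equation}\label{eqsv}
s_j(T)\ge s_j(D)-N^{-10}\qquad\hbox{for }j\le n-r.
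\end{equation}

(a) For these $j$ we have
$s_j(T)\ge\max\{\epsilon,s_j(D)-\epsilon\}\ge(s_j(D)+\epsilon)/3$. Their
reciprocals sum to at most $3\tr R$. Each of the other $r$ reciprocals is at
most $1/\epsilon$.

(b) Put
$\psi(s)=\frac12\log(s^2+\epsilon^2)-5\epsilon(s^2+\epsilon^2)^{-1/2}$. For
real $\xi$, the average of $\log|\xi-\lambda|$ over $|\lambda|\le\epsilon$ is
at least $\psi(|\xi|)$. To see this, bound the average from below by
$\log\epsilon-1$ when $|\xi|\le2\epsilon$, and by $\log(|\xi|-\epsilon)$
otherwise. Apply this to the eigenvalues of $JT$. The left side in (b) is then
at least $\sum_j\psi(s_j(T))$. On $[0,\infty)$ the function $\psi$ is
increasing, is at least $-C\ell$, and has derivative at most $C/\epsilon$. So
(\ref{eqsv}) gives
$$\sum_j\psi(s_j(T))\ge\tfrac12\Phi_\epsilon(D)-5\epsilon\tr R-Cr\ell,$$
and it remains to use (\ref{eqc}).

(c) Let $Y=T({\bf t}+{\bf d})-\lambda J$, so that $\|Y\|\le N^3$. Bound the
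first $2r$ singular values of $Y$ by $N^3$ and any others by (\ref{eqinter}).
This leaves out at most $r$ of the factors $(s_j(Y_V)^2+\epsilon^2)^{1/2}$, and
each of them is at least $N^{-2}$. Hence
$$\log|\det Y|\le\tfrac12\Phi_\epsilon(Y_V)+Cr\ell.$$
By (\ref{eqclose}), $Y_V=D+D({\bf d})+X$ with $\|X\|\le2\epsilon$. Thus
$\|L^{1/2}XR^{1/2}\|_F^2\le4\epsilon\tr R$. Apply Lemma \ref{lephi}(a) at $D$.
The term linear in ${\bf d}$ has mean zero, and so
$$\E\,\Phi_\epsilon(Y_V)\le\Phi_\epsilon(D)+12\epsilon\tr R
+2\delta^2\sum_k\|L^{1/2}D({\bf e}_k)R^{1/2}\|_F^2.$$
By (\ref{eqsymb}), the matrices $D({\bf e}_k)$ are the Fourier coefficients of
$\sum_a{\bf v}_a{\bf v}_a^H$. By Parseval's identity the last sum equals
$\int\sum_a({\bf v}_a^HL{\bf v}_a)({\bf v}_a^HR{\bf v}_a)$. This is at most
$\int c^2$ by (\ref{eqsym}) and (\ref{eqc}).
\end{proof}

Next we bound the vectors ${\bf w}({\bf x})$ for all nearly null vectors
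${\bf x}$ at once. Put $\rho=1/(2\sqrt n)$ and
$$\beta_k({\bf t})=\max\Big\{|w_k({\bf x})|^2:\ {\bf x}\in\mathbb C^n,\
\int|\widehat x|^4\le1,\ \|T({\bf t}){\bf x}\|\le3\rho\Big\}.$$

\begin{theorem}\label{thbeta}
$\sum_k\beta_k({\bf t})\le Cr^4\big(1+\rho^2\int c^2\big)$.
\end{theorem}

\begin{proof}
Write $A=1+\rho^2\int c^2$. Let $U$ be the orthogonal complement of $V$ with
respect to the positive definite form
$q({\bf x})=\|T{\bf x}\|^2+\rho^2\|{\bf x}\|^2$. It has dimension $r$. Let
${\bf z}_1,\dots,{\bf z}_r$ be an Auerbach basis of $U$ for the norm
$(\int|\widehat x|^4)^{1/4}$, and let ${\bf h}_1,\dots,{\bf h}_{n-r}$ be an
orthonormal basis of $V$. Denote by ${\bf g}_1,\dots,{\bf g}_n$ the vectors
$\rho R_\rho{\bf h}_j$ together with the vectors $\sqrt rA^{1/4}{\bf z}_j$.

Since $\rho^2R_\rho^2\preceq\rho R_\rho$, inequality (\ref{eqc}) shows that the
first family contributes at most $\rho c$ to $G=\sum_j|\widehat g_j|^2$. Thus
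$$G\le\rho c+rA^{1/2}\sum_j|\widehat z_j|^2,\qquad\hbox{and so}\qquad
\int G^2\le4r^4A.$$

Let ${\bf x}$ be admissible in the definition of $\beta_k$, and split it as
${\bf x}_V+{\bf x}_U$. Since $\|{\bf x}\|\le1$, we have
$q({\bf x}_V)\le q({\bf x})\le10\rho^2$. By (\ref{eqclose}),
$\|D{\bf x}_V\|\le\|T{\bf x}_V\|+\rho\|{\bf x}_V\|$. Hence
$$\|R_\rho^{-1}{\bf x}_V\|^2=\|D{\bf x}_V\|^2+\rho^2\|{\bf x}_V\|^2\le30\rho^2.$$
So the coefficients of ${\bf x}_V$ in the first family have squared moduli
summing to at most 30, and $|\widehat x_V|^2\le30\rho c$. It follows that
$\int|\widehat x_U|^4\le CA$. The coordinates of ${\bf x}_U$ in the Auerbach
basis are therefore at most $CA^{1/4}$ in modulus. Altogether
${\bf x}=\sum\gamma_j{\bf g}_j$ with $\sum|\gamma_j|^2\le C$.

The Cauchy--Schwarz inequality now gives
$\beta_k\le C\sum_{i,j}|{\bf g}_i^TJT({\bf e}_k){\bf g}_j|^2$. Sum over $k$ and
use Parseval's identity:
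$$\sum_k\beta_k\le C\sum_{i,j}\int|\widehat g_i|^2|\widehat g_j|^2
=C\int G^2.\qedhere$$
\end{proof}

\section{Regular densities}\label{sreg}

\begin{definition}\label{defreg}
Let $M\ge1$ and $\sigma>0$. A probability density $f$ on $\mathbb R$ is
{\em $(M,\sigma)$-regular} if every $x\in\mathbb R$ lies in a closed interval
of length $\sigma$ on which $f\ge f(x)/M$.
\end{definition}

The point $x$ may be an end of the interval, so jumps to zero are allowed. The
definition is invariant under translation. A unimodal density is
$(M,\sigma)$-regular as soon as it is at least $\sup f/M$ on one closed
interval of length $\sigma$. Thus a uniform density on an interval of length
$\sigma$ is $(1,\sigma)$-regular, and a Gaussian density with variance
$\sigma^2$ is $(2,\sigma)$-regular. If $f$ is $(M,\sigma)$-regular and a
density $g$ satisfies $f/A\le g\le Af$, then $g$ is $(A^2M,\sigma)$-regular.
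No continuity is required.

\begin{definition}\label{defedge}
A point $x$ is a {\em $\delta$-edge point} of an $(M,\sigma)$-regular density
$f$ if $f(x')<f(x)/(2M)$ for some $x'$ with $|x'-x|<\delta$.
\end{definition}

We prove the following lemma in the Appendix.

\begin{lemma}\label{lereg}
Let a random variable $\xi$ have an $(M,1)$-regular density $f$.

(a) One can generate $\xi$ as follows. With probability $p=1/(6M)$, first draw
a center $x_0$ from a suitable distribution, and then draw $\xi$ from the
density $4\cos^2(2\pi(x-x_0))$ on $|x-x_0|\le1/4$. Otherwise draw $\xi$ from
some other distribution.

(b) Let $Q$ be an interval of length $h\le1/2$, and let $3Q$ be the concentric
closed interval of length $3h$. For $0<\delta\le1/2$,
$$\Prob\{\xi\in Q,\ \xi\hbox{ is a $\delta$-edge point}\}\le
\frac{4M\delta}{h}\,\Prob\{\xi\in3Q\}.$$
\end{lemma}

\section{Norm bounds for the inverses of random Toeplitz matrices}\label{smain}

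\subsection{The main theorem}

The determinant of $T({\bf t})$ is a nonzero polynomial. So $T({\bf t})$ is
almost surely nonsingular when ${\bf t}$ has a density.

\begin{theorem}\label{thmain}
Let $t_k$, $|k|<n$, be independent real random variables with
$(M,\sigma)$-regular densities $f_k$, and let $T=T({\bf t})$. There is a
constant $C$, depending only on $M$, such that the following holds for all
$B,y\ge1$.

(a) We have
$$\Prob\Big\{\|T^{-1}\|_*\ge\frac{y\sqrt n}{\sigma},\ \max_k|t_k|\le B\sigma\Big\}
\le\frac{C\log^{12}(2nBy)}{\sqrt y}.$$

(b) If $f_k(x')\ge f_k(x)/M$ for all $k$ and all $|x-x'|\le\sigma$, then the
right side can be replaced by $C\log^7(2nBy)/y$.
\end{theorem}

The proof occupies the next four subsections. Rescale so that $\sigma=1$. From
now on constants may depend on $M$. We use Sections \ref{sblock} and \ref{sdet}
with
$$N=C_0nBy,\qquad\ell=\log N,\qquad K=2\lceil C_1\ell\rceil.$$
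The constant $C_1$ is fixed in the next proof, and then $C_0\ge10$ is taken so
large that $K\le N$. Thus $r\le C\ell^3$.

\subsection{The mean square of the weight}

\begin{theorem}\label{thweight}
$\E\int c_{\bf t}^2\le Cn\ell^4$, and hence $\E\int c_{\bf t}\le C\sqrt n\,\ell^2$.
\end{theorem}

\begin{proof}
Fix $a$ and a point $\theta$ in the interior of $I_a$. Since $K$ is even,
$-\theta\notin I_a$ modulo $2\pi$. With ${\bf v}_a={\bf v}_a(\theta)$ put
$$\gamma={\bf v}_a^HR_{\eta_0}{\bf v}_a,\qquad
\alpha(\eta)=\eta\,{\bf v}_a^HR_\eta^2{\bf v}_a\le n/\eta,\qquad
\Gamma=(\E\gamma^2)^{1/2}<\infty.$$
By Theorem \ref{thsplit}(b), $c(\theta)\le\gamma+1$. It suffices to show that
$\Gamma\le C\ell^2\sqrt n$.

{\em Step 1. A random set of smooth entries.} Generate the $t_k$ independently
as in Lemma \ref{lereg}(a). Let $S$ be the set of the indices for which the
first alternative occurs, and let $S^+=S\cup\{k\in\mathbb Z:|k|\ge n\}$. Let
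$\Pi$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto the sequences
whose transform is supported on $I_a\cup(-I_a)$. It is a real operator, and
$\|\Pi{\bf e}_k\|^2=2/K$.

The operators $X_k=(p-1_{k\in S})(\Pi{\bf e}_k)(\Pi{\bf e}_k)^T$, $|k|<n$, are
independent and centered, and they act on a space of dimension less than $2n$.
They satisfy $X_k^2\preceq(2/K)(\Pi{\bf e}_k)(\Pi{\bf e}_k)^T$, and the sum of
these bounds has norm at most $2/K$. By the matrix Hoeffding inequality,
$\sum X_k\preceq(p/2)\Pi$ except with probability $2n\exp(-p^2K/64)$. Choose
$C_1$ so that this is at most $N^{-10}$. Outside the exceptional event,
\begin{equation}\label{eqsample}
F:=\Pi1_{S^+}\Pi\succeq p\Pi-\sum_kX_k\succeq(p/2)\Pi.
\end{equation}

{\em Step 2. Perturbations of rank one.} Assume (\ref{eqsample}). For a real
sequence ${\bf g}$ put ${\bf u}=1_{S^+}F^{-1}\Pi{\bf g}$, with the inverse taken
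on the range of $\Pi$. Then ${\bf u}$ is real and supported on $S^+$,
$$\Pi{\bf u}=\Pi{\bf g},\qquad\hbox{and}\qquad\|{\bf u}\|^2\le(2/p)\|{\bf g}\|^2.$$
Since $\widehat u=\widehat g$ almost everywhere on $I_a$, formula
(\ref{eqsymb}) and Theorem \ref{thsplit}(b) give
$\|P_aT({\bf u}-{\bf g})P_a\|_F\le CN^{-40}\|{\bf g}\|$. Discard the entries of
${\bf u}$ with $|k|\ge n$, which do not affect $T({\bf u})$.

Apply this to $g_k=2\cos(k\theta)/\sqrt n$ and to $g_k=2\sin(k\theta)/\sqrt n$,
$|k|<n$. With ${\bf v}={\bf v}(\theta)$ and $\bar{\bf v}={\bf v}(-\theta)$,
their Toeplitz matrices are
$$({\bf v}{\bf v}^H+\bar{\bf v}\bar{\bf v}^H)/\sqrt n\qquad\hbox{and}\qquad
\ii({\bf v}{\bf v}^H-\bar{\bf v}\bar{\bf v}^H)/\sqrt n,$$
and $\|P_a\bar{\bf v}\|\le N^{-20}$. We obtain real vectors ${\bf u}_1$ and
${\bf u}_2$ of norm at most $C$, determined by $S$ and supported on $S$, such
that
$$P_aT({\bf u}_1)P_a={\bf v}_a{\bf v}_a^H/\sqrt n,\qquad
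P_aT({\bf u}_2)P_a=\ii\,{\bf v}_a{\bf v}_a^H/\sqrt n,$$
up to errors of Frobenius norm $O(N^{-40})$.

Fix $\eta\ge\eta_0$ and let $\phi({\bf t})=\Phi_\eta(T({\bf t})_{V_a})$. Parts
(b) and (c) of Lemma \ref{lephi}, together with (\ref{eqsym}), give
\begin{equation}\label{eqlap}
(\partial_{{\bf u}_1}^2+\partial_{{\bf u}_2}^2)\phi=\frac{4\alpha(\eta)^2}{n}+O(1),
\qquad|\partial_{{\bf u}_j}\phi|\le\frac{2\gamma}{\sqrt n}+O(1).
\end{equation}

{\em Step 3. Integration by parts.} Let $\E'$ denote expectation conditional on
$S$, on the centers drawn for $k\in S$, and on the values $t_k$ for
$k\notin S$. The remaining entries are independent. Their densities vanish at
the ends of their supports, and the logarithmic derivatives $\chi_k$ of these
densities have mean 0 and variance $16\pi^2$. For ${\bf u}$ supported on $S$ it
follows that
$$\E'\partial_{\bf u}^2\phi
=-\E'\Big[\partial_{\bf u}\phi\sum_{k\in S}u_k\chi_k\Big]
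\le4\pi\|{\bf u}\|\big(\E'(\partial_{\bf u}\phi)^2\big)^{1/2}.$$
Combine this with (\ref{eqlap}) and average over the conditioning. Since
$\alpha(\eta)\le N^3$, the exceptional event of Step 1 adds at most 1 to
$\E\alpha(\eta)^2$. Thus
\begin{equation}\label{eqalpha}
\E\alpha(\eta)^2\le C\sqrt n\,(\Gamma+\sqrt n)\qquad\hbox{for all }\eta\ge\eta_0.
\end{equation}

For $s\ge0$ we have
$\int_{\eta_0}^\infty(s^2+\eta^2)^{-1}d\eta\ge(s+\eta_0)^{-1}
\ge(2s^2+2\eta_0^2)^{-1/2}$. Therefore
$$\gamma\le\sqrt2\int_{\eta_0}^\infty\alpha(\eta)\frac{d\eta}\eta
\le\sqrt2+\sqrt2\int_{\eta_0}^{n}\alpha(\eta)\frac{d\eta}\eta.$$
Minkowski's inequality and (\ref{eqalpha}) yield
$\Gamma\le C\ell n^{1/4}(\Gamma+\sqrt n)^{1/2}$. Hence
$\Gamma\le C\ell^2\sqrt n$.
\end{proof}

\subsection{The entries away from the edges}

Let $N^{-2}\le\epsilon\le\rho$ and $0<\delta\le\rho$. Choose measurably a real
unit eigenvector ${\bf x}({\bf t})$ of $JT({\bf t})$ for an eigenvalue of the
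smallest modulus, and write ${\bf w}={\bf w}({\bf x}({\bf t}))$. Let
$\mathcal I$ be the set of the indices $k$ for which $t_k$ is a $\delta$-edge
point of $f_k$. Define the events
$$\mathcal A=\{s_n(T)\le\epsilon,\ \max_k|t_k|\le B\},$$
$$\mathcal A_1=\mathcal A\cap
\Big\{\sum_{k\notin\mathcal I}w_k^2\ge\tfrac12\|{\bf w}\|^2\Big\},\qquad
\mathcal A_2=\mathcal A\setminus\mathcal A_1.$$

\begin{lemma}\label{lebulk}
$\Prob(\mathcal A_1)\le C\ell^4\epsilon/\delta$.
\end{lemma}

\begin{proof}
{\em Step 1. A stationary curve.} Given ${\bf t}$, do the following
independently for every $k$. Draw a uniform point $(u_k,u_k',u_k'')$ on the
sphere of radius $\delta/2$. Put $\mu_k=t_k-u_k$ and
$Q_k=(\mu_k-\delta/2,\mu_k+\delta/2)$. Declare $k$ {\em active} with
probability $\inf_{Q_k}f_k/f_k(t_k)$. If $k$ is not active, reset $\mu_k=t_k$
and $u_k=u_k'=0$.

On the event that $k$ is active, the joint density of $\mu_k$ and the point on
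the sphere is $\inf_{Q_k}f_k$, relative to the product of Lebesgue measure and
the uniform distribution. It does not depend on the point. Let $\mathcal F$ be
the $\sigma$-field generated by the active set and
$\boldsymbol\mu=(\mu_k)$. Given $\mathcal F$, the points of the active indices
are therefore independent and uniform. Define
$${\bf t}(\zeta)=\boldsymbol\mu+{\bf u}\cos\zeta+{\bf u}'\sin\zeta.$$
Then ${\bf t}(0)={\bf t}$ and ${\bf t}'(0)={\bf u}'$. Given $\mathcal F$, the
distribution of $({\bf t}(\zeta),{\bf t}'(\zeta))$ is the same for all real
$\zeta$. The event $\mathcal B=\{\max|\mu_k|\le B+1\}$ belongs to $\mathcal F$
and contains $\mathcal A$.

{\em Step 2. Reduction to counting zeros.} Given ${\bf t}$, the variables
$u_k'$ are independent and symmetric. If $k\notin\mathcal I$, then $k$ is active
with probability at least $1/(2M)$ whatever point was drawn, and so
$\E[\,|u_k'|\mid{\bf t}]\ge\delta/(8M)$. Khintchine's inequality and
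(\ref{eqgrad}) show that
$\E[\,|{\bf w}^T{\bf u}'|\mid{\bf t}]\ge\delta/C$ on $\mathcal A_1$. Hence
\begin{equation}\label{eqspeed}
\delta\,\Prob(\mathcal A_1)\le
C\,\E\big[1_{\mathcal B}1_{s_n(T)\le\epsilon}|{\bf w}^T{\bf u}'|\big].
\end{equation}

The function $s(\zeta)=s_n(T({\bf t}(\zeta)))$ is Lipschitz, and almost surely
it is positive almost everywhere. Suppose it is positive and differentiable at
$\zeta_0$, and put ${\bf x}={\bf x}({\bf t}(\zeta_0))$. The inequality
$\|JT({\bf t}(\zeta)){\bf x}\|^2\ge s(\zeta)^2$ is an equality at $\zeta_0$.
So the derivatives agree there, which gives
$|s'(\zeta_0)|=|{\bf w}({\bf x})^T{\bf t}'(\zeta_0)|$.

For real $\lambda$ let $\nu(\lambda)$ be the number of zeros in $[0,2\pi)$ of
the real trigonometric polynomial
$$\Delta_\lambda(\zeta)=\det(T({\bf t}(\zeta))-\lambda J).$$
This polynomial is nonzero for all but finitely many $\lambda$. If
$s(\zeta)=\lambda$, then $\Delta_\lambda(\zeta)=0$ or
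$\Delta_{-\lambda}(\zeta)=0$. By stationarity and the change of variables
formula for Lipschitz functions, the expectation in (\ref{eqspeed}) equals
\begin{equation}\label{eqcross}
\E\Big[\frac{1_{\mathcal B}}{2\pi}\int_0^{2\pi}1_{s(\zeta)\le\epsilon}|s'(\zeta)|\,d\zeta\Big]
\le\E\Big[1_{\mathcal B}\int_{-\epsilon}^{\epsilon}\nu(\lambda)\,d\lambda\Big].
\end{equation}

{\em Step 3. Jensen's formula.} Define $\tau>1$ by $\cosh\tau=2$. Regard
$\Delta_\lambda$ as a Laurent polynomial in $e^{\ii\zeta}$. By Jensen's
formula, the average over real $\zeta$ of
$$\log|\Delta_\lambda(\zeta+\ii\tau)|+\log|\Delta_\lambda(\zeta-\ii\tau)|
-2\log|\Delta_\lambda(\zeta)|$$
is the sum, over the nonzero roots $z$, of
$\max\{0,\tau-|\log|z||\}$. Each root on the unit circle contributes $\tau$.
The first two logarithms are equal, because $\Delta_\lambda$ is real on the
real axis. Hence
$$\nu(\lambda)\le2\int\big(\log|\Delta_\lambda(\zeta+\ii\tau)|
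-\log|\Delta_\lambda(\zeta)|\big).$$
We have
${\bf t}(\zeta+\ii\tau)=\boldsymbol\mu+2({\bf t}(\zeta)-\boldsymbol\mu)
+\ii\sqrt3\,{\bf t}'(\zeta)$. So stationarity gives
\begin{equation}\label{eqjensen}
\E\Big[\int_{-\epsilon}^{\epsilon}\nu(\lambda)\,d\lambda\Bigm|\mathcal F\Big]\le
2\,\E\Big[\int_{-\epsilon}^{\epsilon}\big(\log|\Delta_\lambda(\ii\tau)|
-\log|\Delta_\lambda(0)|\big)d\lambda\Bigm|\mathcal F\Big].
\end{equation}

{\em Step 4. Comparison of the determinants.} Write
${\bf t}(\ii\tau)={\bf b}+{\bf d}$, where, with $\sign0=0$,
$$b_k=\mu_k+2u_k-\tfrac\delta2\sign u_k,\qquad
d_k=\tfrac\delta2\sign u_k+\ii\sqrt3\,u_k'.$$
Condition on $\mathcal F$. For an active index $k$, the variable $u_k$ is
uniform on $[-\delta/2,\delta/2]$ by Archimedes' theorem. So $b_k$ is uniform
on $Q_k$ and independent of $\sign u_k$. Moreover $u_k'$ is symmetric given
$u_k$. Consequently ${\bf b}$ has the same conditional distribution as
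${\bf t}$. Given also ${\bf b}$, the $d_k$ are independent and centered, and
$|d_k|\le\delta$.

On $\mathcal B$, apply Theorem \ref{thdet}(c) at ${\bf b}$ to the first
logarithm in (\ref{eqjensen}), and Theorem \ref{thdet}(b) at ${\bf t}$ to the
second. The terms $\Phi_\epsilon(D({\bf b}))$ and $\Phi_\epsilon(D({\bf t}))$
have the same finite conditional mean and cancel. By Theorem \ref{thweight} and
the bounds $\epsilon,\delta\le\rho$,
$$\E\Big[1_{\mathcal B}\int_{-\epsilon}^{\epsilon}\nu(\lambda)\,d\lambda\Big]
\le C\epsilon\Big(r\ell+\epsilon\,\E\int c_{\bf t}+\delta^2\,\E\int c_{\bf t}^2\Big)
\le C\ell^4\epsilon.$$
Combine this with (\ref{eqspeed}) and (\ref{eqcross}).
\end{proof}

\subsection{The entries near the edges}

\begin{lemma}\label{leedge}
$\Prob(\mathcal A_2)\le C\ell^{16}\delta/\rho$.
\end{lemma}

\begin{proof}
Put $\pi_k=w_k^2/\|{\bf w}\|^2$. By the definition of $\mathcal A_2$,
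$$\Prob(\mathcal A_2)\le2\sum_k\E[1_{\mathcal A}1_{k\in\mathcal I}\pi_k].$$
On $\mathcal A$, the vector
$\widetilde{\bf x}={\bf x}({\bf t})/\|{\bf w}\|^{1/2}$ satisfies
$w_k(\widetilde{\bf x})^2=\pi_k$. By (\ref{eqgrad}), its transform has $L^4$
norm 1 and $\|T\widetilde{\bf x}\|\le\rho$. Therefore
$\pi_k\le\beta_k(\widetilde{\bf t})$ for every $\widetilde{\bf t}$ obtained from
${\bf t}$ by changing the $k$th entry by at most $2\rho$.

Partition $\mathbb R$ into intervals $Q$ of length $\rho$. Fix $k$, and let
$\E_k$ denote expectation over $t_k$ with the other entries fixed. On
$\mathcal A\cap\{t_k\in Q\}$, the number $\pi_k$ is at most the infimum of
$\beta_k$ over the values of the $k$th entry in $3Q$. By Lemma \ref{lereg}(b),
$$\E_k[1_{\mathcal A}1_{k\in\mathcal I}1_{t_k\in Q}\pi_k]\le
\frac{4M\delta}\rho\,\E_k[1_{t_k\in3Q}\beta_k({\bf t})].$$
The left side vanishes unless $Q$ meets $[-B,B]$ and the other entries lie in
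$[-B,B]$. Almost every point belongs to three of the intervals $3Q$. Sum over
$Q$ and $k$ and obtain
$$\Prob(\mathcal A_2)\le\frac{24M\delta}\rho\,
\E\Big[1_{\max|t_j|\le B+1}\sum_k\beta_k({\bf t})\Big].$$
By Theorems \ref{thbeta} and \ref{thweight}, the last expectation is at most
$Cr^4\ell^4\le C\ell^{16}$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Both bounds are trivial if $y<4r$. So assume $y\ge4r$ and put
$\epsilon=2r/(y\sqrt n)$. Then $N^{-2}\le\epsilon\le\rho$ and
$\epsilon/\rho=4r/y\le C\ell^3/y$.

By Theorem \ref{thdet}(a), the event in the theorem is contained in the union
of $\mathcal A$ and $\{6\int c_{\bf t}\ge y\sqrt n\}$. The second event has
probability at most $C\ell^2/y$, by Theorem \ref{thweight} and Markov's
inequality.

For (a), take $\delta=\ell^{-6}\sqrt{\epsilon\rho}$ in Lemmas \ref{lebulk} and
\ref{leedge}. This gives
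$\Prob(\mathcal A)\le C\ell^{10}\sqrt{\epsilon/\rho}\le C\ell^{12}/\sqrt y$.

For (b), take $\delta=\rho$. There are no $\delta$-edge points, so
$\mathcal A=\mathcal A_1$ and
$\Prob(\mathcal A)\le C\ell^4\epsilon/\rho\le C\ell^7/y$.

Finally, $\ell\le C\log(2nBy)$.
\end{proof}

\begin{remark}\label{reext} (Other norms and Hankel matrices.)
Theorem \ref{thmain} also bounds the spectral and Frobenius norms of $T^{-1}$.
It bounds the 1-norm and the $\infty$-norm at the cost of a factor $\sqrt n$.
The same estimates hold for the Hankel matrix $JT$.
\end{remark}

\begin{remark}\label{recrude} (A crude bound.)
If one only knows that $f_k\le1/\sigma$, one can still vary the entries one at
a time. By (\ref{eqgrad}), $\sum_k|w_k|\ge1$. For almost every $\lambda$, the
polynomial $\det(T-\lambda J)$ has at most $n$ zeros on a given coordinate
line. As in (\ref{eqcross}), this gives
$$\Prob\{s_n(T)\le\epsilon\}\le\sum_k\E[1_{s_n(T)\le\epsilon}|w_k|]
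\le4n^2\epsilon/\sigma.$$
\end{remark}

\subsection{Sharpness, the condition number, and the two corners of the inverse}

\begin{corollary}\label{coriid}
Let the $t_k$ be independent copies of a fixed real random variable $\xi$ that
has an $(M,\sigma)$-regular density and a finite second moment. With
probability tending to 1 as $n\to\infty$,
$$\sqrt{\frac{n}{3\,\E\xi^2}}\le\|T^{-1}\|_*\le\sqrt n\,\log^{25}n.$$
If also $\E\xi=0$, then $\kappa(T)\le n\log^{26}n$ with probability tending
to 1.
\end{corollary}

\begin{proof}
For the upper bound apply Theorem \ref{thmain}(a) with $B=n$ and
$y=\sigma\log^{25}n$. By Chebyshev's inequality,
$\Prob\{\max|t_k|>n\sigma\}\to0$.

H\"older's inequality gives $\|T^{-1}\|_*\ge n^{3/2}/\|T\|_F\ge n/\|{\bf t}\|$.
By the law of large numbers, $\|{\bf t}\|^2\le3n\,\E\xi^2$ with probability
tending to 1. This proves the lower bound.

By (\ref{eqsymb}), $\|T\|\le\max_\theta|\widehat t(\theta)|$. The
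Salem--Zygmund inequality \cite{SZ54} bounds the expected maximum of a
trigonometric polynomial of degree $n$ with random signs by $C\sqrt{\log n}$
times the norm of its coefficient vector. For centered entries, symmetrization
then gives $\E\|T\|=O(\sqrt{n\log n})$, and the last claim follows from
Markov's inequality.
\end{proof}

We conclude with the hypothesis of \cite{PQ13}. Number the coordinates of the
first column ${\bf p}$ and the last column ${\bf q}$ of $T^{-1}$ from 1 to $n$,
as in (\ref{eqpq}).

\begin{corollary}\label{corcorner}
Under the assumptions of Theorem \ref{thmain}, for $n\ge2$ and $B,y\ge1$,
$$\min\Big\{\frac{|p_n|}{\|{\bf p}\|},\frac{|q_1|}{\|{\bf q}\|}\Big\}\ge
\frac1{2B^2y^2n^2}$$
with probability at least
$1-C\log^{12}(2nBy)/\sqrt y-\Prob\{\max_k|t_k|>B\sigma\}$.
\end{corollary}

\begin{proof}
We may assume that $\sigma=1$. Write
$$T=\begin{pmatrix}{\bf a}^T&t_{1-n}\\T'&{\bf b}\end{pmatrix}.$$
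The block $T'$ is a Toeplitz matrix of order $n-1$, and Theorem \ref{thmain}
applies to it. The Schur complement formula gives
$1/p_n=t_{1-n}-{\bf a}^T(T')^{-1}{\bf b}$. Suppose that $\max|t_k|\le B$ and
that the inverses of $T$ and $T'$ have norms at most $y\sqrt n$. Then
$$\|{\bf p}\|/|p_n|\le y\sqrt n\,(B+nB^2y\sqrt n)\le2B^2y^2n^2.$$
The same argument for the Toeplitz matrix $JTJ$ bounds $\|{\bf q}\|/|q_1|$.
Apply Theorem \ref{thmain}(a) to $T$ and to the two blocks of order $n-1$.
\end{proof}

\appendix
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proof of Lemma \ref{lereg}}

For $x\in\mathbb R$ let $J_x$ be a closed interval of length 1 that contains
$x$ and on which $f\ge f(x)/M$.

(a) Put $Q_j=[j/2,(j+1)/2)$ and $m_j=\inf_{Q_j}f$. If $x\in Q_j$, then $J_x$
contains one of $Q_{j-1}$, $Q_j$, $Q_{j+1}$. So
$f(x)\le M(m_{j-1}+m_j+m_{j+1})$, and integration gives
$\sum_jm_j\ge2/(3M)$. Let $g_j$ be the squared cosine density of the lemma
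supported on $Q_j$. Since $g_j\le4$, we have $f\ge\sum_j(m_j/4)g_j$. The total
mass of the right side is at least $1/(6M)$, and we can scale it down to
exactly this value.

(b) Let $F=\sup_Qf$. For $x\in Q$ the interval $J_x\cap3Q$ has length at least
$h$. Hence $hF\le M\,\Prob\{\xi\in3Q\}$. It remains to show that the
$\delta$-edge points in $Q$ have probability at most $4\delta F$.

Call $x$ a right edge point if Definition \ref{defedge} holds with some
$x'>x$. Then $x'\notin J_x$, and so $J_x\supset[x-1/2,x]$. Let $x_1$ and
$x_2\ge x_1+\delta$ be right edge points in $Q$. The point $x_1'$ associated
with $x_1$ lies between them and hence in $J_{x_2}$. Therefore
$$f(x_2)\le Mf(x_1')<f(x_1)/2.$$
It follows that, for each $j\ge0$, the right edge points in $Q$ with
$2^{-j-1}F<f\le2^{-j}F$ form a set of diameter at most $\delta$. So all right
edge points in $Q$ have probability at most $\sum_j2^{-j}F\delta=2\delta F$.
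The edge points with $x'<x$ are treated in the same way. \qed

\end{document}
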